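# Sharp Convergence Rates for Indirect Adaptive Asynchronous Value Iteration Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reinforcement learning methods estimate a model from experience and apply dynamic programming to the estimate. Gullapalli and Barto (1994) proved that asynchronous value iteration on such a model converges however the actions and updates are chosen, provided that none is neglected forever. We determine the rate of convergence with the same freedom of choice, for maximum-likelihood estimates and bounded rewards. Suppose that there are $n$ states, that the effective horizon is $H$, and that every action has been tried at least $N$ times in every state. Up to logarithms, the statistical error of the values is $\sqrt{H^3/N}$, the minimax rate for samples drawn in advance from a simulator. The certainty equivalence policy does not always attain this rate. Its worst-case loss is larger by the factor $\min\{H,\,1+\sqrt{nH/N}\}$, until it reaches the trivial limit $H$. We prove upper and lower bounds that match up to logarithms. We also show that adaptive real-time dynamic programming attains the optimal dependence on $H$ for values with one update per step.

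# 1 INTRODUCTION

An agent facing an unknown Markovian decision problem (MDP) can estimate the transition probabilities and rewards while it acts, and can use the latest estimates in asynchronous value iteration (VI). Adaptive real-time dynamic programming (ARTDP) (Barto, Bradtke, & Singh, 1995) and prioritized sweeping (Moore & Atkeson, 1993) both work this way. Gullapalli and Barto (1994) showed that these *indirect adaptive asynchronous VI* algorithms converge with probability one. Their theorem lets both exploration and computation depend on everything observed so far, but it gives no rate.

Rates have mostly been obtained under a different protocol, in which a simulator supplies a prescribed number $N$ of samples for each state-action pair and the resulting model is then solved (Kearns & Singh, 1999). With $H=1/(1-\gamma)$, the minimax error for values is of order $\sqrt{H^3/N}$, up to logarithms (Azar, Munos, & Kappen, 2013). The optimal policy of the estimated model, called the *certainty equivalence* policy, attains this rate once $N$ exceeds roughly $H^2$ (Agarwal, Kakade, & Yang, 2020). With perturbed rewards, roughly $H$ samples suffice (Li, Wei, Chi, Gu, & Chen, 2020). Zurek and Chen (2026) have determined the minimax sample complexity for independent samples up to a constant factor, including its logarithm.

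Less is known when the sample sizes depend on the observations. Bounds for real-time methods with learned models use specific optimistic exploration rules (Strehl, Li, & Littman, 2006; Efroni, Merlis, Ghavamzadeh, & Mannor, 2019). Madhow, Qiao, Yin, and Wang (2023) allow general adaptive collection, but study finite-horizon policy evaluation. Adaptive collection is known to bias sample means (Nie, Tian, Taylor, & Zou, 2018). To our knowledge, its worst-case effect on certainty equivalence has not been determined.

# 2 MDPS WITH ADAPTIVELY COLLECTED INFORMATION

Consider an MDP with $n$ states, a finite action set $A$, random rewards in $[0,1]$, and discount factor $\gamma<1$. At each step an *exploration rule* executes one state-action pair. The rule may depend on the whole past, and it may follow one trajectory or start new trials at any state. Let $N_t$ be the smallest number of times any pair has been executed before time $t$.

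Let $T_t$ be the Bellman optimality operator of the maximum-likelihood model at time $t$, that is, the model formed from observed transition frequencies and average rewards. We study the algorithm of Gullapalli and Barto without modification:

$$
V_{t+1}(i)=\begin{cases}(T_tV_t)(i)&\text{if } i\in B_t,\\ V_t(i)&\text{otherwise.}\end{cases}
$$

The sets $B_t$ may also depend on the past. A *round* is a time interval in which every state is updated at least once. A policy is *greedy* at time $t$ if it attains the maximum in $T_tV_t$ at every state. The *residual* is $\rho_t=\|T_tV_t-V_t\|$, where $\|\cdot\|$ is the max norm. When $\rho_t=0$, the greedy policies are the certainty equivalence policies.

In this paper we bound both the error $\|V_t-V^*\|$ of the values and the *loss* $\|V^*-V^\pi\|$ of a greedy policy $\pi$. Here $V^*$ and $V^\pi$ are the optimal value function and the value function of $\pi$ in the true MDP.

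# 3 RATE OF CONVERGENCE OF INDIRECT ADAPTIVE ASYNCHRONOUS VI

Fix $\delta\in(0,1)$ and define

$$
\ell(N)=\ln\frac{8n|A|(\log_2 4N)^2}{\delta},\qquad L(N)=\ln\frac{40n|A|N}{\delta},\qquad \epsilon(N)=\sqrt{\frac{H^3\ell(N)}{N}} .
$$

The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1** *For any such MDP, exploration rule, update sets, and initial values, the following statements hold together with probability at least $1-\delta$.*

*1) For all $s\le t$ with $N_s\ge1$, if $[s,t)$ contains $k$ disjoint rounds, then*

$$
\|V_t-V^*\|\le\gamma^k\|V_s-V^*\|+17\,\epsilon(N_s).
$$

*2) For all $t$ with $N_t\ge1$, every policy $\pi$ that is greedy at time $t$ satisfies*

$$
\|V^*-V^\pi\|\le C\,\big(\epsilon(N_t)+H\rho_t\big)\,\min\Big\{H,\ 1+L(N_t)\sqrt{nH/N_t}\Big\}.
$$

**Proof** See Appendix A.3.

The next theorem shows that the last factor in part 2 is necessary, apart from its logarithm.

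**Theorem 2** *Let $n\ge3$, $H\ge2$, and $N\ge H$. There are an MDP with $n$ states and two actions, and an exploration rule that executes every pair between $N$ and $CN\ln n$ times, with the following property. With probability at least $c$, every certainty equivalence policy $\pi$ for the final model has*

$$
\|V^*-V^\pi\|\ge c\,\min\left\{H,\ \sqrt{\frac{H^3}{N}}+\min\left\{\frac{H^2\sqrt n}{N},\ \sqrt{\frac{H^5}{N}}\right\}\right\}.
$$

*With three actions, the same bound holds for a rule that follows a single uninterrupted trajectory and ends with smallest count $N$.*

**Proof** See Appendix A.4.

# 4 DISCUSSION

Suppose that every state is updated, and every pair executed, infinitely often. Letting $t\to\infty$, then $s\to\infty$, then $\delta\to0$ in part 1 recovers the theorem of Gullapalli and Barto for maximum-likelihood estimates and bounded rewards. Part 1 needs no mixing assumption and no burn-in period, and the model may change between any two updates. Its statistical term has the order of the minimax rate for prescribed sample sizes, except for a $\ln\ln N$ term in $\ell$. The law of the iterated logarithm forces such a term in a bound that holds at all times.

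Part 2 and Theorem 2 determine the worst-case loss of certainty equivalence. Omitting logarithms and the trivial limit $H$, there are three regimes:

| Number of states | Worst-case loss |
|---|---|
| $n\le N/H$ | $\sqrt{H^3/N}$ |
| $N/H\le n\le NH$ | $H^2\sqrt n/N$ |
| $n\ge NH$ | $\sqrt{H^5/N}$ |

Equivalently, the number of samples per pair needed to guarantee loss $\varepsilon\le cH$ under every exploration rule is, up to logarithms,

$$
\frac{H^3}{\varepsilon^2}+\min\left\{\frac{H^2\sqrt n}{\varepsilon},\ \frac{H^5}{\varepsilon^2}\right\}.
$$

The classical bound for greedy policies multiplies the value error by a factor of order $H$ (Singh & Yee, 1994). Agarwal et al. (2020) removed this factor for prescribed sample sizes. Our results show how much of it returns under adaptive exploration.

In particular, additional valid data can do harm. Take an integer $H$, with $N=H^3$ and $n=H^4$. With exactly $N$ samples per pair, the loss at fixed confidence is $O(\sqrt{\ln H})$ by the result of Agarwal et al. Giving an adaptively chosen set of pairs $O(\ln H)$ times as many samples raises it to order $H$ with constant probability.

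This lower bound concerns certainty equivalence, and it does not apply to all algorithms. An agent can keep only the first $N$ outcomes of each pair, where $N$ is the largest power of two not exceeding $N_t$. A union bound over these $N$ then restores the guarantees for prescribed sample sizes. Theorem 2 shows that discarding data in this way can be better than using all of it.

The main difficulty is the middle regime of the upper bound. The error $V_t-V^*$ can be strongly correlated with the sampling errors at some states. We show that such states are few. We then bound the error from below by a function that depends on the data only through those states and the errors there. This function ranges over a small family, and the remainder is nonnegative with small mean. The two parts are controlled by different concentration inequalities.

# 5 EXAMPLES OF INDIRECT ADAPTIVE ASYNCHRONOUS VI

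ARTDP follows a trajectory $x_1,x_2,\dots$ and always has $x_t\in B_t$. Call its exploration *$\tau$-persistent* if, after any history, each given pair is executed within the next $\tau$ steps with probability at least $1/2$. The behavior policy need not be stationary. For example, Gibbs action selection at a fixed temperature in a communicating MDP is $\tau$-persistent for some $\tau$, which may be large.

**Theorem 3** *Suppose that $V_1\in[0,H]^n$, that $x_t\in B_t$ for all $t$, and that exploration is $\tau$-persistent. Then for each $t$, with probability at least $1-2\delta$,*

$$
\|V_t-V^*\|\le C\sqrt{\tau H^3\ell(t)/t}.
$$

**Proof** See Appendix A.5.

Thus one update per step already gives the cubic dependence on the horizon, at every accuracy. The theorem also covers any version of prioritized sweeping that updates the current state, whatever priorities govern its other updates. By comparison, ordinary Q-learning with standard step sizes needs order $H^4$ samples per pair in the worst case (Li, Cai, Chen, Wei, & Chi, 2024). Variance reduction gives Q-learning a cubic dependence under a fixed behavior policy (Li, Wei, Chi, Gu, & Chen, 2022).

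# 6 CONCLUSIONS

We have given a finite-time form of the convergence theorem for indirect adaptive asynchronous VI that keeps its arbitrary exploration and arbitrary update order. The values converge at the minimax rate. The certainty equivalence policy can converge more slowly, by a factor that we have determined up to logarithms.

Several questions remain. One is to close the logarithmic gap between Theorems 1 and 2. Another is whether common exploration rules come close to the worst case. A third is whether an estimator can benefit from unequal sample sizes without suffering the loss in Theorem 2. Our analysis is also confined to look-up tables and bounded rewards.

# APPENDIX

## A.1 NOTATION

1. A pair is written $z=(i,a)$. Its *outcome* $(r,j)$ consists of a reward and a next state, and has law $P_z$. For a function $f$ of the outcome, $P_zf$ and $\operatorname{Var}_zf$ are its mean and variance. A vector $W\in\mathbb R^n$ is identified with the function $W(j)$.

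2. We draw in advance, independently for each $z$, an infinite sequence of independent outcomes with law $P_z$. The $m$th execution of $z$ reveals the $m$th outcome. This gives the process its correct distribution under any exploration rule.

3. $\hat P_{z,m}$ is the empirical law of the first $m$ outcomes of $z$. If $m_t(z)$ is the count of $z$ before time $t$, then
$$(T_tV)(i)=\max_a\hat P_{z,m_t(z)}[r+\gamma V(j)].$$
For a count of zero, any law on outcomes may be used. We write $P$ and $\hat P$ when the pair and count are clear.

4. Put $f^*=r+\gamma V^*(j)\in[0,H]$, $Q_z=P_zf^*$, $\Delta_z=V^*(i)-Q_z\ge0$, and $\sigma_z^2=\operatorname{Var}_zf^*$.

5. We have $(f^*)^2\le\gamma V^*(j)^2+2H$ and $V^*(i)^2-Q_z^2\le2H\Delta_z$. Hence every law $P'$ on outcomes satisfies
$$
P'(f^*)^2-Q_z^2\le\gamma P'(V^*)^2-V^*(i)^2+2H+2H\Delta_z. \tag{1}
$$
This is a form of the Bellman relation for variances (Sobel, 1982), which underlies the cubic bounds of Azar et al. (2013).

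6. We write $x_+=\max\{x,0\}$.

## A.2 TWO CONCENTRATION INEQUALITIES

The first inequality is a standard time-uniform Bernstein bound (see, e.g., Howard, Ramdas, McAuliffe, & Sekhon, 2021). Define

$$
\kappa_z(f,\lambda)=\sup_{m\ge1}\Big\{\lambda m\,|(\hat P_{z,m}-P_z)f|-\lambda^2m\operatorname{Var}_zf\Big\}.
$$

**Lemma 1** *Let $f$ be a fixed function whose range lies in an interval of length $1/\lambda$, and let $x>0$. Then $\Pr\{\kappa_z(f,\lambda)>x\}\le2e^{-x}$. If $\kappa_z(f,\lambda)\le x$, then for all $m\ge N$,*

$$
|(\hat P_{z,m}-P_z)f|\le\lambda\operatorname{Var}_zf+\frac{x}{\lambda N}.
$$

**Proof** Since $e^y\le1+y+y^2$ for $|y|\le1$, each of the sequences $\exp\{\pm\lambda m(\hat P_{z,m}-P_z)f-\lambda^2m\operatorname{Var}_zf\}$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, each ever exceeds $e^x$ with probability at most $e^{-x}$. The last claim follows from the definition of $\kappa_z$. $\square$

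**Lemma 2** *Fix $z$, $m\ge1$, $\Lambda\ge1$, and $x>0$. With probability at least $1-e^{-x}$, every $g\in[0,2]^n$ satisfies*

$$
\hat P_{z,m}g\le3\Lambda P_zg+\frac{2(n/\Lambda+x)}{m}.
$$

**Proof** Let $Y_j$ count the transitions to $j$ among the first $m$ outcomes. Put $y_j=\mathbb EY_j$ and $Z=\sum_j(Y_j-3\Lambda y_j)_+$. Then $\hat P_{z,m}g\le3\Lambda P_zg+2Z/m$ for every $g\in[0,2]^n$. Since $\mathbb Ee^{Y_j}\le e^{2y_j}$,

$$
\mathbb Ee^{(Y_j-3\Lambda y_j)_+}\le1+e^{-3\Lambda y_j}\,\mathbb E(e^{Y_j}-1)\le1+2y_je^{-\Lambda y_j}\le1+1/\Lambda .
$$

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). In particular, $\mathbb E\prod_jh_j(Y_j)\le\prod_j\mathbb Eh_j(Y_j)$ for nonnegative nondecreasing functions $h_j$. Therefore $\mathbb Ee^Z\le e^{n/\Lambda}$, and Markov's inequality completes the proof. $\square$

## A.3 PROOF OF THEOREM 1

For each $N\in\{1,2,4,\dots\}$ we prove bounds that hold simultaneously for all models whose counts are at least $N$. The events used depend only on the outcome sequences of item 2. They are therefore the same for every exploration rule and update order. Taking $N$ to be the largest power of two not exceeding the smallest count then gives the theorem. Write $\ell=\ell(N)$ and $L=L(N)$, both of which exceed one.

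### Part 1

We construct vectors $V^-\le V^*\le V^+$, both within $12\epsilon(N)$ of $V^*$, such that

$$
T_tV^+\le V^+\quad\text{and}\quad T_tV^-\ge V^-\qquad\text{whenever }N_t\ge N. \tag{2}
$$

If $N<64H\ell$, then $12\epsilon(N)>H$, and the constant vectors $0$ and $H$ suffice.

Otherwise put $\lambda=\sqrt{\ell/(HN)}$, so that $\lambda H\le1/8$ and $\lambda H^2=\epsilon(N)$. Let $y=f^*-Q_z$. We require that, for every $z$,

$$
\kappa_z(f^*,\lambda)\le\ell\qquad\text{and}\qquad\kappa_z\big(y^2,1/(2H^2)\big)\le\ell .
$$

By Lemma 1, the probability that this fails for some $N$ is at most $\sum_N4n|A|e^{-\ell(N)}\le\delta/2$.

Take any count $m\ge N$, and put $\xi=\hat Py$. Since $\operatorname{Var}_z(y^2)\le H^2\sigma_z^2$, Lemma 1 gives

$$
|\xi|\le\lambda\sigma_z^2+\lambda H,\qquad \sigma_z^2\le2\hat Py^2+4H^2\ell/N\le2\hat Py^2+H. \tag{3}
$$

Thus $|\xi|\le2\lambda\hat Py^2+2\lambda H$. By (1),

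$$
\hat Py^2=\hat P(f^*)^2-Q_z^2-2Q_z\xi\le\gamma\hat P(V^*)^2-V^*(i)^2+2H(1+\Delta_z+|\xi|).
$$

Substituting this and using $4\lambda H\le1/2$, we obtain

$$
|\xi|\le4\lambda\big(\gamma\hat P(V^*)^2-V^*(i)^2\big)+12\lambda H+\Delta_z=U(i)-\gamma\hat PU+\Delta_z, \tag{4}
$$

where $U=4\lambda\big(3H^2-(V^*)^2\big)$ satisfies $0\le U\le12\epsilon(N)$.

Set $V^\pm=V^*\pm U$. The estimated value of the pair $z$ under $V^\pm$ is

$$
\hat P[r+\gamma V^\pm(j)]=V^*(i)-\Delta_z+\xi\pm\gamma\hat PU .
$$

By (4), with the upper sign this is at most $V^+(i)$ for every action. With the lower sign it is at least $V^-(i)$ for an action with $\Delta_z=0$. This proves (2).

The rest is the usual comparison argument for asynchronous iterations (Bertsekas & Tsitsiklis, 1989). Suppose that all counts are at least $N$ and that the current table lies between $V^--\beta$ and $V^++\beta$, with $\beta\ge0$. By (2) and monotonicity, an updated entry lies between $V^-(i)-\gamma\beta$ and $V^+(i)+\gamma\beta$. So the enclosure persists, and after one round it holds with $\gamma\beta$ in place of $\beta$. At time $s$ it holds with $\beta=\|V_s-V^*\|$. Since $12\epsilon(N)\le17\epsilon(N_s)$ when $N\le N_s<2N$, part 1 follows.

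### Part 2

Let $N_t\ge N$, and let $\hat P$ refer to the model at time $t$. Let $\varepsilon$ be the smallest number in the sequence $12\epsilon(N),24\epsilon(N),48\epsilon(N),\dots$ that is at least $12\epsilon(N)+H\rho_t$. By (2), the fixed point of $T_t$ lies between $V^-$ and $V^+$. It is also within $H\rho_t$ of $V_t$. Hence $\|V_t-V^*\|\le\varepsilon$.

Since $\varepsilon\le24\epsilon(N)+2H\rho_t$, it suffices to bound the loss by both $CH\varepsilon$ and $C\varepsilon(1+L\sqrt{nH/N})$. The loss is at most $H$, so we may assume $\varepsilon<H$. Then $N\ge64H\ell$, so (3) applies, and $\varepsilon$ has at most $N$ possible values.

**Step 1: Normalization.** Let $G$ be the set of multiples of $1/\lceil H\rceil$ in $[-1,1]$, so that $|G|\le5H$. Let $D\in G^n$ be a nearest grid point to $(V_t-V^*)/\varepsilon$. Put

$$
b_z=\frac{\sigma_z^2}{4H^2}+\frac3H .
$$

The estimated value of $z$ under $V_t$ is $V^*(i)-\Delta_z+\xi+\gamma\hat P(V_t-V^*)$. By (3), $b_z\ge(|\xi|+\rho_t)/\varepsilon+1/H$, and the last term covers the rounding. Therefore

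$$
D(i)\ge-\Delta_z/\varepsilon+\gamma\hat PD-b_z\quad\text{for every }a, \tag{5}
$$

$$
D(i)\le-\Delta_z/\varepsilon+\gamma\hat PD+b_z\quad\text{for }a=\pi(i). \tag{6}
$$

**Step 2: Sums along the true process.** Fix a start state $i_0$. For a function $h$ of pairs or states, let $\langle h\rangle$ be its expected discounted sum when $\pi$ is followed from $i_0$ in the true MDP. The data, and hence $\pi$ and $D$, are held fixed in this expectation. Then

$$
\langle1\rangle=H,\qquad\langle W-\gamma PW\rangle=W(i_0),\qquad\langle\Delta\rangle=V^*(i_0)-V^\pi(i_0)\le H .
$$

By (1), $\langle\sigma^2\rangle\le4H^2$, and so $\langle b\rangle\le4$.

Write $\nu_z(W)=\gamma\operatorname{Var}_zW$. For $W\in[0,2]^n$ we have

$$
\nu(W)\le\gamma PW^2-(\gamma PW)^2\le\gamma PW^2-W^2+4(W-\gamma PW)_+ .
$$

Summing gives

$$
\langle\nu(W)\rangle\le4\big\langle(W-\gamma PW)_+\big\rangle. \tag{7}
$$

Define $\zeta_z=\gamma(\hat P-P)D$ and $X=5+\langle\zeta_+\rangle$. Summing (6) gives the first inequality below. Applying (7) to $W=1+D$, and using (6) again, gives the second:

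$$
\langle\Delta\rangle\le\varepsilon X,\qquad\langle\nu(D)\rangle\le4X. \tag{8}
$$

Since $\zeta\le2$, we have $X\le7H$. This proves the first of the two required bounds.

If $N<64H\sqrt n\,L$, then $H\le64\,\varepsilon L\sqrt{nH/N}$, and the second bound is trivial. Assume from now on that

$$
N\ge64H\sqrt n\,L, \tag{9}
$$

and set

$$
\Lambda=1+\sqrt{nH/N},\qquad\theta=\frac1{400\Lambda},\qquad d=\left\lfloor\frac{2nLH}{\theta N}\right\rfloor .
$$

We show that $X\le194\Lambda$.

**Step 3: Few states are exceptional.** For $D'\in G^n$, let $F(D')$ be the set of states $i$ for which $\kappa_{(i,a)}(D',\theta)>\theta N/H$ for some $a$. For fixed $D'$, the states belong to $F(D')$ independently, each with probability at most $2|A|e^{-\theta N/H}$. A union bound over $D'$ and over sets of $d+1$ states gives

$$
\Pr\{|F(D')|>d\text{ for some }D'\in G^n\}\le(5H)^n(4|A|)^ne^{-2nL}\le e^{-L}.
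$$

We exclude this event and put $F=F(D)$, so that $|F|\le d$. By Lemma 1,

$$
|\zeta_z|\le\theta\nu_z(D)+1/H\qquad\text{for all }z=(i,a)\text{ with }i\notin F. \tag{10}
$$

The device of sharing one large union bound among all the states resembles the profile argument of Zhang, Chen, Lee, and Du (2023).

**Step 4: A lower envelope.** For a set $F'$ of at most $d$ states and values $\phi\in G^{F'}$, let $\mathcal W(\varepsilon,F',\phi)$ be the set of $W\in[-1,1]^n$ that equal $\phi$ on $F'$ and satisfy

$$
W(i)\ge-\Delta_z/\varepsilon-b_z-1/H+\gamma P_zW-\theta\nu_z(W)\qquad\text{for all }z=(i,a)\text{ with }i\notin F'. \tag{11}
$$

For given $(\varepsilon,F',\phi)$, this set does not depend on the data. Fixing the values on a set of states extends the construction of Agarwal et al. (2020), who make a single state absorbing.

The right side of (11) is nondecreasing in $W$ on $[-1,1]^n$. Indeed, if $p_j$ is the probability of moving to $j$, its derivative in $W(j)$ is $\gamma p_j\big(1-2\theta(W(j)-P_zW)\big)\ge0$. Consequently the pointwise infimum of a nonempty $\mathcal W(\varepsilon,F',\phi)$ also belongs to that set. We call this infimum an *envelope*.

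There are at most $N(1+5nH)^d\le Ne^{dL}$ envelopes. By Lemma 1, except with probability $2n|A|Ne^{-2L}\le e^{-L}$, we have $\kappa_z(W,1/32)\le(d+2)L$ for every envelope $W$ and every $z$. By (9),

$$
\frac{(d+2)L}{N}\le\frac{800\Lambda}{64^2H}+\frac1{32H}\le\frac{\Lambda}{4H}.
$$

Hence every envelope satisfies

$$
\gamma(\hat P-P)W\le\nu(W)/32+8\Lambda/H. \tag{12}
$$

We also apply Lemma 2 to every $z$ and every $m\ge N$, with $x=2Lm/N$. The total failure probability is at most $2n|A|Ne^{-2L}\le e^{-L}$. Using $n/(\Lambda N)\le\Lambda/H$ and (9), we get

$$
\hat Pg\le3\Lambda Pg+3\Lambda/H\qquad\text{for all }g\in[0,2]^n. \tag{13}
$$

Summed over $N$, the events excluded in Steps 3 and 4 have probability at most $\sum_N3e^{-L(N)}\le\delta/2$. The rest of the proof is deterministic.

**Step 5: The remainder has small mean.** By (5) and (10), $D$ belongs to $\mathcal W(\varepsilon,F,D|_F)$. Let $W$ be the envelope of this set, and put $g=D-W$. Then $g\in[0,2]^n$, $g=0$ on $F$, and $\nu(W)\le2\nu(D)+2\nu(g)$.

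For $i\notin F$ and $a=\pi(i)$, subtract (11) from (6) and use (10). This gives

$$
g-\gamma Pg\le u+2\theta\nu(g),\qquad\text{where }u=2b+2/H+3\theta\nu(D).
$$

On $F$ we have $g-\gamma Pg=-\gamma Pg\le0$. By (7), therefore, $\langle\nu(g)\rangle\le4\langle u\rangle+8\theta\langle\nu(g)\rangle$, so that $\langle\nu(g)\rangle\le8\langle u\rangle$. It follows that

$$
0\le g(i_0)=\langle g-\gamma Pg\rangle\le(1+16\theta)\langle u\rangle-\langle\mathbf 1_F\,\gamma Pg\rangle .
$$

By (8), $\langle u\rangle\le10+12\theta X$. Hence

$$
\langle\mathbf 1_F\,\gamma Pg\rangle\le20+24\theta X. \tag{14}
$$

**Step 6: Conclusion.** At states of $F$ we use $D=W+g$. By (12), (13), and $\nu(g)\le2\gamma Pg$,

$$
\zeta\le\gamma(\hat P-P)W+\gamma\hat Pg\le\nu(D)/16+4\Lambda\gamma Pg+11\Lambda/H .
$$

At the other states we use (10). Summing, and applying (8) and (14),

$$
X\le5+(4\theta X+1)+X/4+4\Lambda(20+24\theta X)+11\Lambda\le X/2+97\Lambda .
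$$

Thus $X\le194\Lambda$. By (8), $V^*(i_0)-V^\pi(i_0)\le194\Lambda\varepsilon$ for every $i_0$, which is the second required bound. $\square$

## A.4 PROOF OF THEOREM 2

The construction uses the upward bias that comes from maximizing over noisy estimates (Smith & Winkler, 2006). The exploration rule confines this bias to the observed successors of one inferior action.

Put $\varepsilon_0=\sqrt{H^3/N}\le H$, $\alpha=\varepsilon_0/208$, and $p=1/H$. All rewards are deterministic, and there is an absorbing *sink* with reward zero.

**A noisy action.** The action *stay* pays 1, moves to the sink with probability $p$, and otherwise keeps the current state. If the exit probability were $x$, repeating this action would be worth $w(x)=1/(1-\gamma+\gamma x)$. Note that $w(p)\in[H/2,2H/3]$. For $\hat p\le p$, the identity $w(\hat p)-w(p)=\gamma(p-\hat p)w(p)w(\hat p)$ gives

$$
H^2(p-\hat p)/8\le w(\hat p)-w(p)\le H^2(p-\hat p). \tag{15}
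$$

Set $w_0=w(p)+\alpha$ and $r_0=w_0/H\in[1/2,1]$.

Let $\hat p$ be the estimate from the first $N$ outcomes, and put $Z=N(p-\hat p)$. This variable has mean zero and variance $v\ge Np/2\ge1/2$. Its fourth moment is at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\sqrt{v/20}$.

The Paley–Zygmund inequality states that $\Pr\{Y\ge\mathbb EY/2\}\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$. Applied to $Z_+$, it shows that $p-\hat p\ge\sqrt{p/N}/13$ with probability at least $1/80$. In this case we call the state *lucky*. By (15), a lucky state has $w(\hat p)\ge w_0+\alpha$.

Now let $\hat p'$ be the estimate from the first $N'$ outcomes. By (15) and the Chernoff bound $\Pr\{p-\hat p'\ge x\}\le e^{-N'x^2/(2p)}$,

$$
\Pr\{w(\hat p')\ge w_0\}\le\exp\big(-N'/(2\cdot208^2N)\big). \tag{16}
$$

**The first MDP.** One state offers *stay* and a self-loop paying $r_0$. All other states are absorbing with reward zero. Execute every pair $N$ times. If the state is lucky, certainty equivalence selects *stay* and loses $\alpha$. So the loss is at least $\varepsilon_0/208$ with probability at least $1/80$.

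**The second MDP.** There are a sink, a *hub*, and $M=n-2$ *spokes*. Put

$$
q=\min\Big\{1,\ \sqrt{M/(NH)},\ 1/\varepsilon_0\Big\},\qquad\Delta=q\alpha/640 .
$$

Since $N\ge H$, we have $Nq\ge1$. Also $\Delta<r_0$. The actions are as follows.

- Each spoke offers *stay*, and an action *return* that pays $r_0$ and moves to the hub.
- The hub offers *rest*, a self-loop paying $r_0$.
- The hub also offers *probe*, which pays $r_0-\Delta$. It moves to a uniformly random spoke with probability $q$, and otherwise remains at the hub.

The Bellman equation shows that $V^*=w_0$ at the hub and at every spoke. The action *probe* has gap $\Delta$.

The exploration rule first executes *probe* $N$ times and *marks* each spoke that is reached. It then executes *stay* $N$ times at each marked spoke and $N'$ times at each unmarked spoke. Every other pair is executed $N$ times.

Let $K$ be the number of probes that reach a spoke, and let $Y\le K$ be the number that reach a lucky spoke. Luck is independent of the probes, so $\mathbb EY\ge Nq/80$. Also $\mathbb EY^2\le\mathbb EK^2\le2(Nq)^2$. With $c_0=1/51200$, the Paley–Zygmund and Markov inequalities give

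$$
\Pr\{Y\ge Nq/160\}\ge c_0,\qquad\Pr\{K>4Nq/c_0\}\le c_0/4 .
$$

By (16), we can choose $N'$ between $N$ and $CN\ln n$ so that all spokes have $w(\hat p')<w_0$ with probability at least $1-c_0/4$. Hence, with probability at least $c_0/2$, this last property holds together with $Y\ge Nq/160$ and $K\le4Nq/c_0$. We work on that event.

Let $\hat V$ be the optimal value function of the estimated model. Since *rest* and *return* are estimated exactly, $\hat V\ge w_0$ at the hub and at all spokes. At marked lucky spokes, $\hat V\ge w_0+\alpha$. The estimated value of *probe* is therefore at least

$$
r_0-\Delta+\gamma(w_0+\alpha q/160)\ge w_0+\Delta .
$$

If *rest* were optimal, $\hat V$ would equal $w_0$ at the hub. So every certainty equivalence policy probes. If *stay* were optimal at an unmarked spoke, $\hat V$ would equal $w(\hat p')<w_0$ there. So every such policy returns from all unmarked spokes.

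In the true MDP, a probe reaches a marked spoke with probability $\beta\le qK/M\le4/(c_0H)$. Otherwise the process is back at the hub within two steps. Starting from the hub, the expected discounted number of probes is thus at least

$$
\frac1{1-\gamma^2(1-\beta)}\ge\frac1{2/H+\beta}\ge cH .
$$

Each probe loses $\Delta$, so the loss is at least a constant times

$$
Hq\varepsilon_0=\min\Big\{\sqrt{H^5/N},\ H^2\sqrt M/N,\ H\Big\}.
$$

Since $M\ge n/3$, choosing the MDP with the larger bound proves the first claim.

**A single trajectory.** Add a third action, *leave*, with reward zero. Outside the sink it moves to the sink. At the sink it moves to a uniformly random state with probability $\eta>0$, and otherwise remains there. By repeating *leave*, the agent reaches any desired state almost surely without changing the counts of the original pairs. It can therefore carry out the rule above, and also execute each new pair at least $N$ times.

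Among the new pairs, only *leave* at the sink is estimated with error. Averages of independent, identically distributed nonnegative variables satisfy the maximal inequality $\Pr\{\sup_m\bar Y_m\ge x\}\le\mathbb EY_1/x$. So with probability at least $1-\sqrt\eta$, the estimated probability of leaving the sink is below $\sqrt\eta$ at every sample size.

When that estimated probability is zero, the actions excluded above are strictly suboptimal in the estimated model, and so is *leave* at the same states. The original pairs have only finitely many possible estimates, there are finitely many policies, and values are continuous in the model. Hence for small enough $\eta$ the same actions are selected, and both the loss bound and its probability are reduced by at most one half. $\square$

## A.5 PROOF OF THEOREM 3

Write $\ell=\ell(t)$. All iterates lie in $[0,H]^n$, so we may assume $t\ge40\tau\ell$. Let $J=\lfloor(t-1)/(2\tau)\rfloor$, so that $J\ge t/(4\tau)\ge10\ell$. Divide the first $2J\tau$ steps into blocks of length $\tau$, and put $s=J\tau+1$.

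Among the first $J$ blocks, the number in which a given pair is executed stochastically dominates a binomial variable with parameters $J$ and $1/2$. By Hoeffding's inequality, $N_s\ge J/4$ except with probability $n|A|e^{-J/8}$.

After any history, the number of blocks needed to visit a given state is stochastically dominated by a geometric variable with parameter $1/2$. The number $R$ of blocks needed to complete a round therefore satisfies, conditionally on that history,

$$
\mathbb E(3/2)^R\le n\sum_{x\ge1}(3/4)^x=3n .
$$

Put $k=\lfloor J/(5\ell)\rfloor\ge J/(10\ell)$. By Markov's inequality, the last $J$ blocks contain $k$ disjoint rounds except with probability $(3n)^k(2/3)^J\le e^{-J/5}$.

These two failure probabilities sum to at most $\delta$. Since $\gamma^k\le e^{-k/H}\le\sqrt{H/k}$, part 1 of Theorem 1 gives, with probability at least $1-2\delta$,

$$
\|V_t-V^*\|\le\sqrt{10H^3\ell/J}+17\sqrt{4H^3\ell/J}\le C\sqrt{\tau H^3\ell/t}.\qquad\square
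$$
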